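# On Goal Interference and its Influence on Plan Length and the Complexity of STRIPS Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal ordering techniques rest on the belief that planning is difficult because achieving some goals requires destroying others. This paper examines that belief for STRIPS problems with positive preconditions and goals. A problem has *interference* at most $r$ if every set of atoms achievable from a reachable state can be achieved while temporarily destroying at most $r$ of its members that already hold.

We prove that there is a sharp threshold between interference 0 and interference 1. With interference 0, every solvable problem over $n$ atoms has a plan of length $n^{O(\log n)}$. With interference 1, shortest plans can have length $2^{n^{\Omega(1)}}$, and plan existence is PSPACE-complete even for invertible problems. The absence of interference does not make planning tractable, however: unless NP = RP, no polynomial-time algorithm decides plan existence for invertible problems of interference 0. Finally, if the negation of every atom is also an atom, then any fixed bound on the interference guarantees plans of polynomial length.

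## 1. Introduction

Interacting subgoals are among the oldest explanations for the difficulty of planning. They underlie the classifications of Korf (1987) and of Barrett and Weld (1994), and they motivate the goal agenda of Koehler and Hoffmann (2000). There, a goal $B$ is *reasonably* ordered before a goal $A$ if $B$ cannot be achieved after $A$ without destroying it. A planner that respects such orderings can become dramatically faster, and Koehler and Hoffmann suggest also ordering the goal sets that emerge during search.

We ask what this line of work could achieve in the best case. Suppose that goals hardly interact, neither in the given goal set nor in any other set a planner might consider. Does planning become easier? Restricting only the given goals cannot answer this, since one extra action turns any goal set into a single atom. We therefore take all reachable states and all achievable sets of atoms into account. The largest number of goals that ever has to be destroyed is the *interference* of the problem.

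The *tower of hanoi* suggests an answer. With $k$ discs, $k-1$ goals may have to be destroyed, and plans need up to $2^k-1$ moves. One might thus expect difficulty to grow gradually with the interference, starting from an easy case at 0. Both expectations fail.

1. Interference 0 guarantees plans of quasi-polynomial length (Theorem 1). This case is therefore not PSPACE-hard unless PSPACE is contained in nondeterministic quasi-polynomial time. The bound extends to problems in which one agenda with few entries resolves all interactions.

2. Interference 0 does not permit a polynomial-time planner unless NP = RP, even when every action has an inverse (Theorem 2).

3. Interference 1 already yields PSPACE-completeness and plans of length $2^{n^{\Omega(1)}}$, even in invertible problems (Theorem 3). This is our main result.

Section 2 defines interference and relates it to goal orderings. Section 3 treats problems without interference, and Section 4 proves the main result. Section 5 shows that the threshold disappears when negated atoms count as goals. Section 6 compares the results with earlier work, and Section 7 lists some remaining questions.

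## 2. Interference between Goals

Let $P$ be a set of $n$ ground atoms. A *state* is a subset of $P$. An *action* $o$ consists of sets $pre(o), add(o), del(o)\subseteq P$ with $add(o)\cap del(o)=\emptyset$. It is applicable in $s$ if $pre(o)\subseteq s$, and then leads to $(s\cup add(o))\setminus del(o)$. A *planning problem* $(\mathcal O,\mathcal I,\mathcal G)$ consists of an action set, an initial state, and a set of goal atoms.

A *plan from $s$* is a sequence of actions that are applicable in turn. It *achieves* a set $G$ if its last state contains $G$. The last states of the plans from $\mathcal I$ are the *reachable* states. As preconditions are positive, a plan from $s$ is also a plan from any superset of $s$, and then passes through supersets of its former states. We call this property *monotonicity*.

**Definition 1 (Destroying and Protecting)** *A plan from $s$ destroys an atom $p\in s$ if $p$ is false in some state it passes through. It protects $F\subseteq s$ if it destroys no atom of $F$.*

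**Definition 2 (Interference)** *The interference of a planning problem is the least $r$ with the following property. For every reachable state $s$ and every set $G\subseteq P$ achievable from $s$, some plan from $s$ achieves $G$ and destroys at most $r$ atoms of $s\cap G$.*

We write $\mathrm{PLANSAT}_r$ for the task of deciding whether a planning problem is solvable, under the promise that its interference is at most $r$. It is a special case of STRIPS plan existence, which is in PSPACE (Bylander, 1994).

A problem is *invertible* if every reachable state can be reached from every other one. Solvable invertible problems have no deadlocks, and hence no non-trivial *forced* orderings (Koehler & Hoffmann, 2000). If the interference of such a problem is 0, it has no non-trivial *reasonable* orderings either: from any reachable state containing a goal $A$, any other goal $B$ can be achieved while $A$ is protected. Interference 0 demands this for arbitrary jointly achievable sets in place of $A$ and $B$.

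**Lemma 1** *Suppose that for all reachable states $u,v$ there is a plan that leads from $u$ to exactly $v$ and destroys at most $r$ atoms of $u\cap v$. Then the problem is invertible and has interference at most $r$.*

**Proof:** Invertibility is immediate. A set $G$ achievable from $u$ lies in a reachable state $v$, and $u\cap G\subseteq u\cap v$. ∎

A goal agenda tolerates interference as long as it runs in one direction: goals in later entries may be destroyed for the sake of earlier ones. The next definition describes an agenda that works for all goal sets at once. We write $P_{<i}$ and $P_{\le i}$ for the unions of the corresponding entries.

**Definition 3 (Perfect Agenda)** *A partition $P_1,\dots,P_k$ of $P$ is a perfect agenda if the following holds for every reachable state $s$, every $G$ achievable from $s$, and every $i$ with $G\cap P_{<i}\subseteq s$: some plan from $s$ achieves $G$ and protects $s\cap G\cap P_{\le i}$.*

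A problem has interference 0 if and only if the agenda with a single entry is perfect. For another example, encode the *tower of hanoi* with atoms *at(disc, peg)*, where a move requires all smaller discs to be on the third peg. One entry per disc, largest first, gives a perfect agenda.

## 3. Planning without Interference

### 3.1 The Length of Plans

Let $f(0)=1$ and $f(m)=f(m-1)+2f(\lfloor m/2\rfloor)$. Unrolling the first term gives $f(m)\le(2m+1)f(\lfloor m/2\rfloor)$, so $f(m)\le(2m+1)^{1+\log_2m}$ for $m\ge1$.

**Theorem 1** *A solvable problem with a perfect agenda $P_1,\dots,P_k$ has a solution with fewer than $\prod_i f(|P_i|)$ actions. In particular, a solvable problem of interference 0 has a solution of length $n^{O(\log n)}$.*

The proof adapts the argument by which Kalai and Kleitman (1992) bound the diameter of polyhedra. It does not assume invertibility.

**Proof:** Let $h(s)$ be the length of a shortest plan from $s$ that achieves $\mathcal G$, or $\infty$ if there is none. An action lowers $h$ by at most one, and enlarging a state does not raise $h$.

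For reachable states $u,v\supseteq F$, write $u\to_F v$ if some plan from $u$ achieves $v$ and protects $F$. By monotonicity, this relation is transitive. The *corridor* $C(F,u,v)$ consists of the reachable states $w\supseteq F$ with $u\to_F w\to_F v$.

A *frame* is a tuple $(F,u,v,W)$ where $u\to_F v$, the value $h(v)$ is finite, and $W$ is an interval of integers within $[h(v),h(u)]$. Every value in $W$ is taken by $h$ on the corridor, because it is taken along a plan witnessing $u\to_F v$. An atom outside $F$ is *open* if it occurs in a corridor state $w$ with $h(w)\in W$. The frame has *type* $(i,m)$ if

- $F\subseteq P_{\le i}$,
- no atom of $P_{<i}$ is open, and
- at most $m$ atoms of $P_i$ are open.

Put $Q_i=\prod_{j>i}f(|P_j|)$. We claim that every frame of type $(i,m)$ satisfies
$$|W|\le f(m)\,Q_i .$$
The induction runs downwards on $i$ and, for fixed $i$, upwards on $m$.

*Case $m=0$.* If $i<k$, the frame also has type $(i+1,|P_{i+1}|)$, which gives the claim. If $i=k$, every corridor state with a value in $W$ equals $F$, so $|W|\le1$.

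*Case $m>0$.* Put $b=f(\lfloor m/2\rfloor)Q_i$. We may assume $|W|>2b$. Let $W^+$ and $W^-$ consist of the $b+1$ largest and the $b+1$ smallest values in $W$. Choose a corridor state $z$ with $\max W^-\le h(z)\le\min W^+$.

Then $(F,u,z,W^+)$ and $(F,z,v,W^-)$ are frames, and their open atoms are open in the given frame. Their intervals have $b+1$ elements, so by induction each has more than $\lfloor m/2\rfloor$ open atoms in $P_i$. Hence they share an open atom $p\in P_i$. Let $u'$ and $v'$ be states witnessing that $p$ is open in the first and in the second frame.

We have $u'\to_F z\to_F v'$, so $v'$ is achievable from $u'$. Moreover, $v'\cap P_{<i}\subseteq F\subseteq u'$. Definition 3 therefore yields $u'\to_{F\cup\{p\}}v'$. Consider the frame
$$(F\cup\{p\},\ u',\ v',\ [h(v'),h(u')]).$$
Its corridor and its interval lie within those of the given frame, and $p$ is no longer open. It thus has type $(i,m-1)$. Its interval has at least $|W|-2b$ elements, so $|W|\le 2b+f(m-1)Q_i=f(m)Q_i$.

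Finally, apply the claim to $(\emptyset,\mathcal I,v,[0,h(\mathcal I)])$, where $v$ is a reachable goal state. This frame has type $(1,|P_1|)$. ∎

A plan of this length can be guessed and checked. Consequently, $\mathrm{PLANSAT}_0$ is not PSPACE-hard under polynomial many-one reductions unless $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(2^{(\log n)^{O(1)}})$. The same holds for problems that have a perfect agenda with polylogarithmically many entries. The *tower of hanoi* shows that an exponential dependence on the number of entries is unavoidable.

### 3.2 The Difficulty of Finding Plans

Call a problem *closed under negation* if its atoms come in pairs, with exactly one atom of each pair true in every reachable state. Let UNAMBIGUOUS_SAT be the satisfiability problem for CNF formulae promised to have at most one model. If it has a polynomial-time algorithm, then NP = RP (Valiant & Vazirani, 1986).

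**Theorem 2** *UNAMBIGUOUS_SAT reduces in polynomial time to $\mathrm{PLANSAT}_0$. The resulting problems are invertible and closed under negation. Each action flips one pair of atoms, has at most 21 preconditions, and has an inverse action.*

The usual reductions introduce atoms recording that certain clauses are satisfied. Protecting these atoms can trap a planner among the models of a subformula. We use a triangular array instead, in which nothing forces a variable to receive a new value until a whole model is forced.

**Proof:** Let $\varphi$ have variables $x_1,\dots,x_N$ and at most one model. We may assume that each clause has one to three literals and that each variable occurs in at most three clauses. The standard transformations, which define auxiliary variables by equivalences and link copies of a variable by a cycle of implications, preserve the number of models.

We use Boolean *switches*, arranged in rows. Row 0 has the single switch $z$. Row $j$, for $1\le j\le N$, has switches $y(j,i,b)$ with $1\le i\le j$ and $b\in\{0,1\}$, read as "row $j$ assigns $b$ to $x_i$". Row 0 is *complete* if $z$ is on, and row $j\ge1$ is complete if it assigns a value to each of $x_1,\dots,x_j$. A set of switches that are on is *valid* if it meets these conditions:

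1. Row $N$ assigns at most one value to each variable, and makes no clause false.
2. For $j<N$, if $y(j,i,b)$ is on, then so is $y(j+1,i,b)$.
3. For $j<N$, if row $j$ is complete, then row $j+1$ assigns a value to $x_{j+1}$.

If row $j$ of a valid set is complete, then so are all later rows. Row $N$ is then the unique model of $\varphi$, and it determines rows $j,\dots,N$. Conversely, a model yields a valid set with all rows complete. So $z$ belongs to a valid set if and only if $\varphi$ is satisfiable.

*The planning problem.* Each switch is represented by two atoms, *on* and *off*. Initially all switches are off, and the goal is that $z$ is on.

Each instance of the three conditions is a DNF formula with $O(N)$ terms of at most two literals, and each switch $y$ occurs in at most five instances. For each instance containing $y$, choose one term of its restriction to $y=0$ and one term of its restriction to $y=1$. For every combination of choices, introduce two actions that turn $y$ on and off. Their preconditions are the chosen terms and the current value of $y$. There are polynomially many actions, and they allow a switch of a valid set to be flipped exactly when the result is valid.

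*Its interference.* Let $Y,Y'$ be valid and $Z=Y\cap Y'$. Clearly $Z$ meets conditions 1 and 2. If row $j$ is complete in $Z$, then it is complete in both $Y$ and $Y'$, so these agree on rows $j,\dots,N$. Thus $Z$ also meets condition 3.

Turn off the switches of $Y\setminus Z$ row by row, starting with row 0. An intermediate set $U$ satisfies $Z\subseteq U\subseteq Y$. For some $j$, it agrees with $Z$ before row $j$ and with $Y$ after row $j$. It inherits condition 1 from $Y$. Conditions 2 and 3 are implications from a monotone property of some row $\ell$ to a monotone property of row $\ell+1$. For $\ell<j$ they are inherited from $Z$, and for $\ell\ge j$ from $Y$. So $U$ is valid.

Reversing the corresponding sequence for $Y'$ completes a plan from $Y$ to $Y'$ that flips only switches on which the two differ. In particular, the reachable states are exactly the valid sets, and Lemma 1 applies with $r=0$. ∎

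In these problems, the distance between two reachable states equals the number of switches on which they differ. The whole difficulty lies in finding a reachable state that contains the goal.

## 4. Planning with Interference One

**Theorem 3** *$\mathrm{PLANSAT}_1$ is PSPACE-complete, even for invertible problems. Furthermore, for some $\varepsilon>0$ there are solvable invertible problems of interference at most 1 and arbitrarily large size $S$ whose solutions all have at least $2^{S^\varepsilon}$ actions.*

We simulate a computation that can be carried out on any of several *levels*. Atoms carry time stamps, which change more quickly on higher levels. Two states far apart in time may share many atoms on the low levels, but only a few on the higher ones. To get from one to the other, a plan leaves the shared atoms alone and runs the computation on a level they do not occupy.

The states of such a plan are reachable too, and must be connected in the same way. Shared atoms thus threaten to accumulate until no level is free. This is where the one permitted destruction is spent: it removes one such atom whenever a further level is needed.

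Sections 4.1 and 4.2 develop this idea for abstract configurations. Section 4.3 implements it in STRIPS without destroying a second atom.

### 4.1 Cells, Keys, and Configurations

Every language in PSPACE is decided in polynomial space by a deterministic Turing machine in which each instantaneous description has at most one predecessor (Bennett, 1989; Lange, McKenzie, & Tapp, 2000). Fix such a machine and an input $x$. After slowing the machine down by a factor of two, its running time $T$ is even. Choose $N$, polynomial in $|x|$, with $T<2^N$.

For $0\le t\le T$, let $w_t\in\{0,1\}^m$ consist of $t$ in binary and a fixed-length encoding of the description at time $t$. Here $m$ is polynomial in $|x|$. Given $w_t$ and another word, logarithmic space suffices to decide whether that word is $w_{t-1}$, $w_t$, or $w_{t+1}$. For $w_{t-1}$, this uses the uniqueness of predecessors.

There are $D=2N^2$ *levels*, divided into $N$ consecutive *groups* of $2N$ levels. A level $\ell$ in the $g$-th group has *period* $L_\ell=2^{N-g}$, so $L_D=1$. Level $\ell$ has two *registers* $R(\ell,0)$ and $R(\ell,1)$ of $m$ *cells* each, and one further *control cell*. The cells receive distinct primes $p_c\ge5$ of polynomial magnitude. For a cell $c$ on level $\ell$, let
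$$key_c(t)=\lfloor t/L_\ell\rfloor \bmod p_c .$$

A *memory atom* consists of a cell $c$, a *key* modulo $p_c$, a *colour* in $\{0,\dots,D\}$, and a content. In a register cell, the content is a bit. In a control cell, it is a *pointer* together with a *record*, which we specify in Section 4.3. A pointer is a pair of a cell and a colour, and the atom *points to* all atoms with that cell and colour.

An atom in cell $c$ is *live at $t$* if its key is $key_c(t)$ or $key_c(t+1)$.

**Lemma 2** *Let $0\le t<t'\le T$.*

*(a) If $t'-t\le L_\ell$, then an atom on level $\ell$ that is live at $t$ and $t'$ is live at all times in between.*

*(b) If $j$ is the lowest level with $L_j<t'-t$, then for every $\ell\ge j$, at most $\ell-j$ cells on levels $j,\dots,\ell$ admit an atom that is live at both $t$ and $t'$.*

**Proof:** Suppose an atom in cell $c$ on level $\ell$ is live at both times. Its key is then $key_c(\tau)=key_c(\tau')$ for some $\tau\in\{t,t+1\}$ and $\tau'\in\{t',t'+1\}$. So $p_c$ divides
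$$\delta=\lfloor\tau'/L_\ell\rfloor-\lfloor\tau/L_\ell\rfloor,\qquad\text{where}\qquad 0\le\delta\le\lceil(t'-t+1)/L_\ell\rceil .$$

In (a), we have $\delta\le2<p_c$, so $\delta=0$. Thus $key_c$ is constant on $[\tau,\tau']$, which contains all times strictly between $t$ and $t'$.

In (b), we have $\tau'-\tau\ge L_\ell$ for $\ell\ge j$, so $\delta\ge1$. Level $j$ is the first of its group, and $t'-t\le2L_j$. Within this group $\delta\le3$, so no cell qualifies. Within any later group, $\delta$ takes at most four values, each at most $2^N$. Each value has at most $N/2$ prime divisors greater than 4, so at most $2N$ cells of the group qualify. If $\ell$ lies in the $e$-th group after that of $j$, the total is at most $2Ne\le\ell-j$. ∎

**Definition 4 (Memory)** *A memory is a set $X$ of memory atoms, at most one per cell, none of which points to an atom of $X$. Given a level $d$, called the horizon, the atoms of $X$ on levels above $d$ are its leftovers. The memory is $d$-sparse if for every $\ell>d$ it has at most $\ell-d$ atoms on levels $d+1,\dots,\ell$. It is $d$-slack if it always has at most $\ell-d-1$ there.*

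Removing a leftover of lowest level from a $d$-sparse memory makes it $d$-slack. Note also that a memory contains at most $D$ pointers, so some colour occurs in none of them.

**Definition 5 (Admissible Memory)** *A memory is admissible for $(d,t)$ if its atoms on levels $1,\dots,d$ are live at $t$, and either it is $d$-slack, or it is $d$-sparse and the control cell of level $d$ is empty.*

Admissibility is preserved by removing atoms. It is also preserved by adding live register atoms on levels up to $d$, provided the result is a memory.

**Definition 6 (Configuration)** *A configuration is a tuple $(d,t,a,X)$ with $1\le a\le d\le D$ and $0\le t\le T$, where $X$ is admissible for $(d,t)$ and the active register $R(a,t\bmod2)$ is full and spells $w_t$. Two configurations are adjacent if*

- *they agree on $d,t,a$ and their memories differ in at most one cell, or*
- *they have the same memory and their times differ by at most one.*

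A *walk* is a sequence of successively adjacent configurations. It *keeps* $F$ if all its memories contain $F$. Walks can be reversed.

### 4.2 Walks between Configurations

**Lemma 3** *Let $K=(d,t,a,X)$ and $K'=(d',t',a',X')$ be configurations with $|t-t'|\le1$, and let $e=\max(d,d')$. If $F\subseteq X\cap X'$ is admissible for $(e,t)$ and $(e,t')$, then some walk from $K$ to $K'$ keeps $F$.*

**Proof:** Choose a colour $\gamma$ that occurs in no pointer of $F$, and let $\tau=\max(t,t')$. For each cell $c$ of the active register of $K$ not occupied by $F$, form the atom with key $key_c(\tau)$, colour $\gamma$, and the bit prescribed by $w_t$. Let $C$ be the set of these atoms, and define $C'$ likewise for $K'$. All atoms of $C\cup C'$ are live at both $t$ and $t'$.

Starting from $K$, remove one by one the atoms that lie neither in $F$ nor in the active register. Then overwrite the remaining atoms outside $F$ with those of $C$. This is a walk to $(d,t,a,F\cup C)$. In the same way, $K'$ is joined to $(d',t',a',F\cup C')$.

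If the two active registers coincide, then $t$ and $t'$ have the same parity, so $t=t'$ and $C=C'$. In any case, $Z=F\cup C\cup C'$ is therefore a memory, and it is admissible for $(e,t)$ and $(e,t')$. We can now change the horizon to $e$, add the atoms of $C'$, and pass from $(e,t,a,Z)$ to $(e,t',a',Z)$. Removing $C\setminus C'$ and changing the horizon to $d'$ completes the walk. ∎

**Lemma 4** *Any two configurations $K=(d,t,a,X)$ and $K'=(d',t',a',X')$ are joined by a walk that keeps all of $X\cap X'$ except at most one atom. If $X$ is $d$-slack and $X'$ is $d'$-slack, no exception is needed.*

**Proof:** By symmetry, assume $d\le d'$. Put $E=X\cap X'$ and $\Delta=|t-t'|$. The atoms of $E$ on levels up to $d$ are live at both $t$ and $t'$. If $d=D$ and $\Delta\le1$, Lemma 3 applies with $F=E$. Otherwise, we find a level $j$ and a set $F\subseteq E$ such that

- (i) the atoms of $F$ below level $j$ are live at all times from $t$ to $t'$, and
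- (ii) for every $\ell\ge j$, the set $F$ has at most $\ell-j$ atoms on levels $j,\dots,\ell$.

*Case 1: $\Delta\le L_d$.* Here $d<D$, and we take $j=d+1$. If $E$ is $d$-slack, let $F=E$. If not, obtain $F$ from $E$ by removing a leftover of lowest level. Either way $F$ is $d$-slack, which is (ii). Lemma 2(a) gives (i).

*Case 2: $\Delta>L_d$.* Let $j\le d$ be the lowest level with $L_j<\Delta$, and let $F=E$. Again, Lemma 2(a) gives (i). For $\ell\le d$, condition (ii) follows from Lemma 2(b). For $\ell>d$, that lemma and the $d$-sparseness of $X$ give the bound $(d-j)+(\ell-d)=\ell-j$.

An atom has been dropped only if $E$, and hence $X$, is not $d$-slack.

By (ii), the set $F$ is $j$-sparse and leaves level $j$ empty. With (i), it is admissible for $(j,\tau)$ at every time $\tau$ from $t$ to $t'$. Let $C_\tau$ spell $w_\tau$ in $R(j,\tau\bmod2)$, using the keys of time $\tau$ and a colour that occurs in no pointer of $F$. Then $K_\tau=(j,\tau,j,F\cup C_\tau)$ is a configuration.

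As a subset of $X$ and $X'$, the set $F$ is also admissible for $(d,t)$ and $(d',t')$. Lemma 3 therefore joins each consecutive pair in the sequence $K,K_t,\dots,K_{t'},K'$ by a walk that keeps $F$. ∎

### 4.3 The STRIPS Actions

A single action cannot check that a change leads to an adjacent configuration. The check is made by a small program whose entire state is one atom, the *controller*. This raises a new difficulty. Two states may share their controller as well as a leftover that has to go, and only one atom may be destroyed. We resolve it by making the controller depend on that leftover. Removing the leftover then switches the controller off without destroying it.

A *record* $(d,a,\pi,\nu,\xi)$ consists of a horizon, an active level, a parity, a number $\nu\le D(2m+1)$, and a program state $\xi$. One program state is called *idle*. Controllers come in two kinds. The *bound* controllers are the memory atoms of the control cells. The *free* controllers are additional atoms that consist of a record only and belong to no cell.

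**Definition 7 (Fitting Controller)** *A controller $q$ fits the configuration $(d,t,a,X)$ if its record begins with $(d,\,a,\,t\bmod2,\,|X|)$ and one of the following holds:*

- *$q$ is free, and $X$ is $d$-slack.*
- *$q$ is bound and live at $t$. Its cell is the control cell of level $d$, which is empty in $X$. No atom of $X$ points to $q$. Finally, $q$ points to a leftover of $X$ of lowest level, called its token.*

Every configuration has a fitting idle controller. Indeed, if $X$ is not $d$-slack, then it has a leftover, the control cell of level $d$ is empty, and a colour occurring in no pointer of $X$ is available.

States will have the form $X\cup\{q\}$ with $q$ fitting. Every action *belongs* to one controller and has it as a precondition. An action of a bound controller also requires an atom to which that controller points, with one copy of the action for each such atom. No atom of $X$ points to an atom of $X\cup\{q\}$. Hence only actions of $q$ are applicable in this state, and the state determines both $q$ and the configuration. If an action described below would both add and delete an atom, we drop the atom from its delete list.

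**Reading.** The *header* of a memory atom is the atom without its record, if it has one. Controllers run a nondeterministic program with $O(\log|x|)$ bits of storage. The program knows the primes, the controller's own header if it is bound, and $d,a,\pi,\nu$.

A step of the program is a *read action*, which replaces the controller by one that differs only in the program state. The step may ask for an atom with a given header. That atom is then a further precondition, again with one copy of the action per atom. A bound controller never asks about its own cell. From every non-idle program state, a read action called *abort* returns to idle.

Although preconditions are positive, the program can also verify that a cell is empty. It scans the cells in order, guesses and confirms the occupied ones, and continues only if it has counted $\nu$ of them. It can thus evaluate any logarithmic-space predicate of the headers in $X$. Wrong guesses leave abort as the only possible step.

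The program has three routines, all started from idle, and there is one additional kind of action.

**Move** (all controllers). The routine guesses a change, which is either a cell with a new header or "empty", or new values of $d,a,\pi$. It also guesses an idle controller $q'$, by choosing "free" or a header. It checks that the change yields an adjacent configuration and that $q'$ fits it. This takes logarithmic space, as it involves only counting atoms, comparing pointers, comparing the words in two registers, and computing keys from the binary digits of the time. After a successful check, one action carries out the change and replaces the controller by $q'$. There is a copy of this action for each atom with the guessed new header, and it deletes the other atoms of that cell.

**Suspend** (bound controllers, in any program state). This single action deletes the token $\alpha$ of $q$, leaves $q$ in place, and adds the idle free controller with the same $d,a,\pi,\nu$. The set
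$$Z=(X\setminus\{\alpha\})\cup\{q\}$$
is a memory, since nothing in $X$ points to $q$ and the cell to which $q$ points is now empty. It has the same size as $X$. It is $d$-slack by the choice of the token, and $q$ is live. So $(d,t,a,Z)$ is a configuration, and the free controller fits it.

**Resume** (free controllers). In a configuration $(d,t,a,Z)$, the routine guesses a bound controller $q$, including its record, and confirms that $q\in Z$. It guesses the header of an atom $\alpha$ whose cell is empty in $Z$. With $X=(Z\setminus\{q\})\cup\{\alpha\}$, it checks that $(d,t,a,X)$ is a configuration and that $q$ fits it with token $\alpha$. It then simulates read actions of the idle version of $q$ on $X$, and succeeds if they arrive at $q$. After that, one action deletes the free controller and adds an atom $\alpha$ with the guessed header.

**Accept** (free controllers). The routine checks that the active register holds an accepting description and, if so, enters the program state *accept*.

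These definitions are not circular. Bound controllers run only Move, which stores headers but no program states of other atoms. So they have polynomially many program states, and there are polynomially many memory atoms. Resume can consequently store a whole memory atom in logarithmic space. All atoms and actions can be listed in polynomial time.

For $t\in\{0,T\}$, let $X_t$ spell $w_t$ in $R(1,0)$ with the keys of time $t$ and colour 0, all other cells being empty. The initial state is $X_0$ together with the free controller $(1,1,0,m,\mathit{idle})$. The only goal is the free controller $(1,1,0,m,\mathit{accept})$.

### 4.4 Correctness of the Construction

Call a state $X\cup\{q\}$ *legal* if $q$ fits a configuration with memory $X$ and can be obtained from its idle version by read actions on $X$. The initial state is legal. Read actions and Suspend preserve legality. So do the final actions of Move and Resume, because in a legal state their checks have been carried out on the current memory. Thus every reachable state is legal.

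**Lemma 5** *For any legal states $u$ and $v$, some plan leads from $u$ to exactly $v$ and destroys at most one atom of $u\cap v$.*

**Proof:** Let $q$ be the controller of $u$. We define a legal state $u^\circ$ with an idle controller, and an atom $\lambda(u)\in u$.

- If $q$ is bound and $q\in v$, then $u^\circ$ results from Suspend, and $\lambda(u)$ is the token of $q$.
- Otherwise, $u^\circ$ results from abort (or equals $u$ if $q$ is idle), and $\lambda(u)=q$.

In both cases, the memory of $u^\circ$ is $u\setminus\{\lambda(u)\}$. There is also a plan back from $u^\circ$ to $u$, by Resume in the first case and by repeating the read actions in the second. The plans in both directions protect this memory. Define $v^\circ$ and $\lambda(v)$ symmetrically.

Lemma 4 provides a walk between the configurations of $u^\circ$ and $v^\circ$. Choose fitting idle controllers along it, ending with that of $v^\circ$, and execute each step by Move. A configuration is adjacent to itself, so this also works if only the controller has to change. We obtain a plan through $u,u^\circ,v^\circ,v$ that protects every atom kept by the walk.

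If neither $\lambda(u)$ nor $\lambda(v)$ lies in $u\cap v$, then both memories contain $u\cap v$, and the walk keeps all of it but at most one atom. Otherwise, assume by symmetry that $\lambda(u)\in v$. There are two cases.

1. $\lambda(u)=q$. Since $q\in v$ and Suspend was not chosen, $q$ is free. It is then also the controller of $v$, and $\lambda(v)=q$.

2. $\lambda(u)$ is the token of $q$. Then $v$ contains both $q$ and an atom to which $q$ points. So $q$ is also the controller of $v$, with the same token, and $\lambda(v)=\lambda(u)$.

In both cases $\lambda(u)=\lambda(v)$, and the controllers of $u^\circ$ and $v^\circ$ are free. Both memories are therefore slack for their horizons. By Lemma 4, the walk can be chosen to keep their whole intersection, which is $(u\cap v)\setminus\{\lambda(u)\}$. ∎

**Proof of Theorem 3:** By Lemma 5, the reachable states are exactly the legal ones. By Lemma 1, the problem is invertible and has interference at most 1.

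If the machine accepts $x$, then $X_T$ together with the goal atom is a legal state. Conversely, in a legal state containing the goal atom, the active register spells some $w_t$ that has passed Accept. So the problem is solvable if and only if the machine accepts $x$. This proves PSPACE-hardness, and membership was noted in Section 2.

An action changes the time of the configuration by at most one, so every solution has at least $T$ actions. A reversible machine that counts to $2^{|x|}$ before accepting gives the second claim, because the size of the problem is polynomial in $|x|$. ∎

## 5. Interference in the Presence of Negated Goals

In Section 4, no atom expresses that a cell is empty, and a plan may freely use cells that are empty at its start and its end. If every negation is an atom, such uses count as interference. The gradual behaviour suggested by the *tower of hanoi* is then restored.

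**Theorem 4** *A solvable problem that is closed under negation and has interference at most $r$ has a solution with at most $n(n+2)^r$ actions.*

**Proof:** View the atoms as $n/2$ Boolean variables, and fix a reachable goal state $v$. Let $s\ne v$ be a reachable state from which $v$ can be reached. Some plan from $s$ to $v$ changes at most $r$ of the variables on which $s$ and $v$ agree.

Let $w$ be the first state of this plan in which more than $r$ of the other variables have their value from $v$, or let $w=v$ if there is none. Then $w$ is closer to $v$ in Hamming distance than $s$ is, and $v$ can still be reached from it. At most $2^r(n/2+1)^r=(n+2)^r$ distinct states precede $w$. After removing cycles, that many actions therefore lead from $s$ to $w$. Starting from $\mathcal I$, at most $n/2$ repetitions reach $v$. ∎

## 6. Summary and Comparison to Related Work

The table collects the results. The hardness results hold for invertible problems, while the upper bounds do not need invertibility.

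| interference | shortest solutions | plan existence |
|---|---|---|
| $0$ | at most $n^{O(\log n)}$ | in nondeterministic quasi-polynomial time; not polynomial unless NP = RP |
| at most $r$, for fixed $r\ge1$ | can be $2^{n^{\Omega(1)}}$ | PSPACE-complete |
| at most $r$, for fixed $r\ge0$, closed under negation | at most $n(n+2)^r$ | in NP; not polynomial unless NP = RP |

Several earlier results concern the cost of *recognizing* favourable structure. Bylander (1992) proves that serial decomposability is PSPACE-complete to decide. Koehler and Hoffmann (2000) prove PSPACE-hardness for reasonable and forced orderings, and Hoffmann, Porteous, and Sebastia (2004) obtain corresponding results for landmarks. We instead grant the structure and ask what it is worth.

The closest work in planning is that of D. Z. Chen, Hofmann, Klassen, and McIlraith (2025), who formalize variants of Korf's (1987) independent and serializable goals. They show that plan existence remains PSPACE-complete when the given goals can be solved one at a time in any order. Their condition concerns only the given goal set, and thus does not restrict problems with a single goal. Theorem 1 shows that the picture changes once goals can be protected in every achievable set, and Theorem 3 shows that allowing one exception undoes the change.

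Polynomial algorithms based on serialization also bound some notion of width (H. Chen & Giménez, 2007; Lipovetzky & Geffner, 2012; Mao, Lozano-Pérez, Tenenbaum, & Kaelbling, 2023). By Theorem 2, the absence of interference cannot replace such an assumption unless NP = RP. The proof of Theorem 4 uses local improvement in the manner of Chen and Giménez's Hamming width.

The halving argument in Theorem 1 is due to Kalai and Kleitman (1992). Eisenbrand, Hähnle, Razborov, and Rothvoß (2010) show that it applies to graphs of equal-sized sets in which any two sets are joined by a path preserving their intersection. We add its interpretation in terms of goals and its extension to non-invertible actions and agendas.

Without the path condition, diameters can be exponential (Santos, 2013). Benedetti and Menara (2026) require the condition only for common subsets with at least $q$ elements, and retain a quasi-polynomial bound for fixed $q$. Lemma 5 shows that a different relaxation, losing a single common element, admits no quasi-polynomial bound for graphs of sets of varying size.

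Section 4 borrows several standard devices. The keys are prime fingerprints as in Karp and Rabin (1987). The bound in Lemma 2(b) resembles the distance condition of tree codes (Schulman, 1996). Verifying absence by counting goes back to Immerman (1988) and Szelepcsényi (1988).

## 7. Outlook

The results leave three questions unanswered.

First, the reduction in Theorem 2 needs a unique model and uses $\Theta(N^2)$ atoms for $N$ variables. We do not know whether invertible problems of interference 0 are NP-hard under deterministic reductions, or whether they can be solved in time $2^{o(n)}$.

Secondly, Theorems 3 and 4 leave a natural case between them. In a representation by multi-valued variables, every value is an atom, including "empty", but the negation of a value need not be one. It would be useful to know how plan length depends on the interference and the domain size in that case.

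Thirdly, interference and perfect agendas are semantic properties. Sufficient conditions that can be tested efficiently, for instance on planning graphs, would turn Theorems 1 and 4 into bounds on plan length that a planner could compute before it starts to search.
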